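# THE GAIN FROM NONNEGATIVE CONSTRAINTS IN FIRST KIND INTEGRAL EQUATIONS WHOSE SOLUTIONS HAVE SHARP EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a nonnegativity constraint improves the $L^2$-regularized solution of a first kind equation when the true solution is regular on an unknown set and jumps to zero at its edge. The smoothing is chosen by the discrepancy rule, with a fixed margin above the noise norm. For convolution kernels whose transforms decay regularly, at any rate from $1/|\xi|$ to exponential, and for edges of bounded curvature, the constraint divides the square error by a factor whose exact order is the degree of ill-posedness at the cutoff frequency. For the Laplace transform at noise level $\delta$, the square error falls from order $1/\log(1/\delta)$ to order $1/\log^2(1/\delta)$. No linear estimate improves on the first order in the worst case, and in two or more dimensions no estimate improves on the second. For Laplace inversion of a function that is positive on finitely many intervals and jumps at their ends, we find the exact constant and the limiting edge profile, and we prove domain containment for small noise.

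## 1. Introduction

Many inverse problems call for a nonnegative function, and it is common experience that enforcing the sign gives sharper answers. This paper gives, for solutions with sharp edges, (a) the exact order of the improvement for a range of convolution kernels, and (b) the exact asymptotic error for the Laplace transform in one variable.

**1.1. Ill-posed problems.** Let $D\subseteq R^d$, and let $K$ be a bounded operator from $L^2(D)$ to a real Hilbert space. We observe

$$g=Kf^0+\varepsilon,\qquad f^0\ge0. \tag{1}$$

Butler, Reeds and Dawson (1981) estimated $f^0$ by the minimizer $f_\alpha$ of $\|Kf-g\|^2+\alpha\|f\|^2$ over $f\ge0$. With $u_+=\max(0,u)$, it is characterized by

$$f_\alpha=(K^*c_\alpha)_+,\qquad \alpha c_\alpha=g-Kf_\alpha. \tag{2}$$

They wanted the $\alpha$ that minimizes $\mathrm{SE}(\alpha)=\|f_\alpha-f^0\|^2$. Minimizing an accessible overestimate led them to the value $\alpha_{\rm opt}$ at which $\|Kf_\alpha-g\|$ equals the noise level $\delta$. This is the discrepancy rule of Morozov (1966). The method is now standard in magnetic resonance relaxometry (Venkataramanan et al. (2002)).

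We fix $\theta\in[\frac12,1)$ and call the datum $g$ *admissible* if

$$\|\varepsilon\|\le\theta\delta. \tag{3}$$

The original rule takes $\delta^2$ to be the expected value of $\|\varepsilon\|^2$. Condition (3) asks for a margin, which may be as small as we please. We write $L=\log(1/\delta)$.

**1.2. Nonnegative constraints.** Butler, Reeds and Dawson supported three assertions mainly by experiment and intuition. The first is that the constraint accounts for much of the quality of their Laplace inversions. The second is that their rule is nearly optimal. The third, "domain containment", is that the estimate is positive wherever $f^0$ is. Two of their four test functions were indicators of one or two intervals.

The later general theory carries the rates of unconstrained regularization over to convex constraints under projected source conditions (Neubauer (1988), Flemming and Hofmann (2011)). Large gains from positivity have been proved for sparse objects, such as a few point masses (Donoho et al. (1992), Morgenshtern and Candès (2016), Denoyelle et al. (2017)). For extended objects, Bertero et al. (1982) studied the benefit of a support known in advance.

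Unknown edges have been treated by methods designed for them. These include curvelet thresholding in tomography (Candès and Donoho (2002)) and estimates of the support function of a convex set (Goldenshluger and Zeevi (2006), Brunel et al. (2021)). We know of no earlier result giving the order of improvement that the sign constraint alone produces at an edge.

**1.3. Our approach.** The function $K^*c$ in (2) need not be small outside the support of $f^0$. It need only be negative there, and it may be exponentially large. This lets it cross zero steeply, as a polynomial can at the end of an interval. In § 2 we construct functions that do so along a whole curved edge.

In § 3 we treat convolution kernels. Let $\Omega$ be the cutoff frequency, and let $\nu$ be the logarithmic rate of decay of the kernel's transform there. For edges of bounded curvature, the square error has exact order $1/\Omega$ without the constraint and $1/(\Omega\nu)$ with it. The principal cases are as follows.

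| Kernel | Order of $\nu$ | Without constraint | With constraint |
|---|---|---|---|
| transform decaying like $\lvert\xi\rvert^{-a}$, $a\ge1$ | $1$ | $\delta^{2/(2a+1)}$ | $\delta^{2/(2a+1)}$ |
| transform $\exp(-\lvert\xi\rvert^\gamma)$, $0<\gamma\le1$ | $L$ | $L^{-1/\gamma}$ | $L^{-1-1/\gamma}$ |
| Laplace kernel $e^{-x\cdot y}$ | $L$ | $L^{-1}$ | $L^{-2}$ |

For the Laplace kernel with $d\ge2$, the same estimate attains the minimax order $L^{-s}$ for edges of every smoothness $s\in[1,2]$.

In § 4 we take the Laplace kernel with $d=1$, and solutions that jump at the ends of finitely many intervals. As $\delta\to0$, we prove domain containment and show that the rule is asymptotically optimal against the worst admissible noise. Section 5 treats discrete data and Gaussian blur.

## 2. An error bound—arbitrary kernel

Functions on $D$ are extended by zero, and the Fourier transform is unitary. A function has *bandwidth* $\Lambda$ if its transform is supported in $|\xi|\le\Lambda$. The letters $C$ and $b$ denote large and small positive constants, independent of $\delta$, which may change from line to line.

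The estimate $f_{\rm opt}=f_{\alpha_{\rm opt}}$ is the element of least norm in the closed convex set $\{f\ge0:\|Kf-g\|\le\delta\}$. If $\|g\|>\delta$, then (3) and the Kuhn–Tucker theorem show that it has the form (2), with $0<\alpha<\infty$ and residual norm $\delta$. Otherwise it is zero. Define

$$\Delta=\sup\{\|f^0\|^2-\|f\|^2:\ f\ge0,\ \|K(f-f^0)\|\le2\delta\},$$

$$\Psi(u)=\int\big(u_+^2-2uf^0+(f^0)^2\big)\,dx.$$

We begin with some consequences of convex duality.

LEMMA 1. (a) *For all admissible data, $\mathrm{SE}(\alpha_{\rm opt})\le\Delta$.*

(b) *Suppose $\|Kf^0\|>2\delta$. For all admissible data, $2(1-\theta)\delta\|c_{\alpha_{\rm opt}}\|\le\Delta$. For some admissible datum, $\delta\|c_\alpha\|\le\Delta$ for every $\alpha>0$.*

(c) *For $u\in L^2(R^d)$ and $f\ge0$, we have $\|f^0\|^2-\|f\|^2\le\Psi(u)+2\langle u,f^0-f\rangle$.*

*Proof.* Write $f=f_{\rm opt}$ and $c=c_{\alpha_{\rm opt}}$. Since $f^0$ lies in the convex set above, $\langle f,f^0-f\rangle\ge0$. Hence $\|f-f^0\|^2\le\|f^0\|^2-\|f\|^2\le\Delta$, which is (a).

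Next, $c$ is parallel to $g-Kf$, so

$$(1-\theta)\delta\|c\|\le\langle c,g-Kf-\varepsilon\rangle=\langle K^*c,f^0-f\rangle\le\langle f,f^0\rangle-\|f\|^2\le\tfrac12(\|f^0\|^2-\|f\|^2).$$

This is the first claim in (b).

For the second, let $f^1=(K^*c^1)_+$ be the estimate computed from the exact datum $Kf^0$ with tolerance $\delta/2$. The same calculation gives $\delta\|c^1\|\le\Delta$. The datum $g=Kf^1$ is admissible. For this datum, monotonicity of $u\mapsto u_+$ gives

$$0\le\langle K^*(c^1-c_\alpha),f^1-f_\alpha\rangle=\alpha\langle c^1-c_\alpha,c_\alpha\rangle,$$

so $\|c_\alpha\|\le\|c^1\|$.

Part (c) follows from $2uf\le u_+^2+f^2$. ∎

The lemma and its proof also hold for the unconstrained estimate, if the conditions $f\ge0$ are dropped and $u_+$ is read as $u$.

For a compact set $E$, let $E_r=\{x:\operatorname{dist}(x,E)<r\}$. Let $[E]_r$ be the set of points that lie in no open ball of radius $r$ disjoint from $E$. Thus $E\subseteq[E]_r\subseteq E_r$. The following construction, proved in Appendix A, is the source of the gain.

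LEMMA 2. *Let $E\subset R^d$ be compact and nonempty, and let $r\ge1/\Lambda$. There is a function $Q\ge0$ of bandwidth $\Lambda$ such that $Q\ge1$ outside $[E]_r$ and*

$$\int_EQ\le\frac{C|E_r\setminus E|}{(\Lambda r)^2},\qquad \|Q\|_\infty\le Ce^{\Lambda r},\qquad \|\nabla Q\|\le Ce^{\Lambda r}\Lambda|E_r\setminus E|^{1/2}.$$

*Here $C$ depends only on $d$.*

We now define the solutions of interest. For $1\le s\le2$ and $A\ge1$, the class $\mathcal F_s(A)$ consists of the functions $f^0=\varphi\chi_E$ with $0\le\varphi\le A$ and $\|\varphi\|_{H^1(R^d)}\le A$, where $E\subseteq D$ is compact and

$$|E_r\setminus E|\le Ar\qquad(0<r\le1), \tag{4a}$$

$$(x-y)\cdot v\le A|x-y|^s\qquad(x\in E). \tag{4b}$$

Condition (4b) is required whenever $|v|=1$ and $y$ is a point of $E$ nearest to $y+tv$ for some $t>0$. For suitable $A$, these conditions hold for every convex body in a given ball. They also hold for any bounded domain with $C^{1,s-1}$ boundary, convex or not.

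The kernel enters only through

$$R(\Lambda)^2=\sup\Big\{\int_{|\xi|\le\Lambda}\frac{|\hat h(\xi)|^2}{1+|\xi|^2}\,d\xi:\ h\in L^2(D),\ \|h\|\le2\|f^0\|,\ \|Kh\|\le2\delta\Big\}.$$

THEOREM 1. *Let $f^0\in\mathcal F_s(A)$, $\Lambda\ge1$ and $1\le\mu\le\Lambda^{s-1}$. For all admissible data,*

$$\mathrm{SE}(\alpha_{\rm opt})\le\Delta\le\frac{C}{\Lambda\mu}+Ce^{2\mu}\Lambda^{1/2}R(2\Lambda), \tag{5}$$

*where $C$ depends only on $d$ and $A$.*

*Proof.* Put $r=\max(1,\mu/(4A))/\Lambda$, so that $r\le1$ and $1\le\Lambda r\le\mu$. We first show that

$$|[E]_r\setminus E|\le C/(\Lambda\mu). \tag{6}$$

If $\mu\le4A$, this follows from (4a). Otherwise $r\le\Lambda^{s-2}/(4A)$. With $h=A\Lambda^{-s}$, condition (4b) then gives

$$(x-y)\cdot v\le A\Lambda^{-s}+A\Lambda^{2-s}|x-y|^2\le h+\frac{|x-y|^2}{4r}.$$

Consider a point $y+tv$ whose nearest point in $E$ is $y$, with $2h<t<r$. Put $\rho=r+2h<2r$ and $z=y+\rho v$. For $x\in E$, the last inequality yields $|x-z|^2\ge\rho^2-2\rho h\ge r^2$. The open ball of radius $r$ about $z$ therefore misses $E$, and it contains $y+tv$. Hence $[E]_r\subseteq E_{\min(r,3h)}$, and (6) follows from (4a).

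Fix an even Schwartz function $\psi\ge0$ of bandwidth $1$ and integral $1$. Let $p$ be the convolution of $\varphi$ with $\Lambda^d\psi(\Lambda x)$. Then $0\le p\le A$, $\|p\|_{H^1}\le A$ and $\|p-\varphi\|\le C/\Lambda$. With $Q$ from Lemma 2, set

$$u=p(1-Q).$$

This function has bandwidth $2\Lambda$. It satisfies $u\le p$ everywhere and $u\le0$ outside $[E]_r$. Consequently,

$$\Psi(u)\le\int_E(p-\varphi)^2+2A^2\int_EQ+A^2|[E]_r\setminus E|\le\frac C{\Lambda\mu}.$$

Lemma 2 also gives $\|u\|_{H^1}\le Ce^\mu(1+\Lambda r^{1/2})\le Ce^{2\mu}\Lambda^{1/2}$. Only functions with $\|f\|\le\|f^0\|$ matter in the definition of $\Delta$. For these, $|\langle u,f^0-f\rangle|\le\|u\|_{H^1}R(2\Lambda)$. Lemma 1 completes the proof. ∎

## 3. The gain for convolution kernels

**3.1. The degree of ill-posedness.** Let $\nu(t)$, $t\ge1$, be nondecreasing, with $\nu(t)/t$ nonincreasing and $\nu(1)=1$. Put $w(t)=\int_1^t\nu(\tau)\,d\tau/\tau$ for $t\ge1$, and $w(t)=0$ for $t\le1$. In this section $D=R^d$, and we assume that for some $B\ge1$,

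$$\|Kf\|^2=\int|m(\xi)\hat f(\xi)|^2d\xi,\qquad B^{-1}e^{-w(B|\xi|)}\le|m(\xi)|\le Be^{-w(|\xi|/B)}. \tag{7}$$

Define the cutoff frequency $\Omega$ and the degree of ill-posedness $\nu$ by

$$\delta=\Omega^{-1/2}e^{-w(\Omega)},\qquad \nu=\nu(\Omega).$$

Then $1\le\nu\le\Omega$. The function $t^\nu e^{-w(t)}$ is largest at $t=\Omega$, so

$$|m(\xi)|\le B\delta\,\Omega^{1/2}(B\Omega/|\xi|)^\nu\qquad\text{for all }\xi\ne0. \tag{8}$$

The first two rows of the table in § 1.3 correspond to $\nu(t)=\min(t,a)$ and $\nu(t)=t^\gamma$.

For the Laplace transform on $L^2((0,\infty)^d)$, substitute $x_i=e^{t_i}$ and multiply $f$ by $\prod e^{t_i/2}$. This preserves norm and sign. It gives (7) with $|m(\xi)|^2=\prod(\pi/\cosh\pi\xi_i)$ and $\nu(t)=t$, so that $\Omega=\nu\sim L$. The classes $\mathcal F_s(A)$ are then understood in the variables $t_i$.

**3.2. The exact order of the gain.** We say that $f^0=\varphi\chi_E$ *has an edge* if two conditions hold near some boundary point of $E$. First, $\varphi$ is continuous and positive. Second, $E$ has the form $\{x_1\ge\gamma(x')\}$ in some orthonormal coordinates $(x_1,x')$, with $\gamma$ continuous.

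THEOREM 2. *Assume* (7), *and let $\delta$ be sufficiently small.*

(a) *For $f^0\in\mathcal F_s(A)$ and all admissible data,*

$$\mathrm{SE}(\alpha_{\rm opt})\le\Delta\le C\Big(\frac1{\Omega^s}+\frac1{\Omega\nu}\Big),$$

*where $C$ depends only on $d$, $A$ and $B$.*

(b) *If $f^0\in\mathcal F_2(A)$ has an edge, then for all admissible data,*

$$\frac b{\Omega\nu}\le\mathrm{SE}(\alpha_{\rm opt})\le\frac C{\Omega\nu}.$$

(c) *For $f^0$ as in* (b), *the unconstrained estimate with the same rule has square error between $b/\Omega$ and $C/\Omega$ for all admissible data.*

*In each of* (b) *and* (c), *there is an admissible datum for which the lower bound holds for every $\alpha>0$. The constants $b$ may depend on $f^0$ and $\theta$.*

*Proof.* (a) Take $\Lambda=\Omega/(4B)$. For $|\xi|\le2\Lambda$, put $t=\max(1,B|\xi|)\le\Omega/2$. The function $e^{w(t)}/t$ is nondecreasing for $t\ge1$. Also $w(\Omega)-w(\Omega/2)\ge\nu/2$, because $\nu(t)/t$ is nonincreasing. Hence

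$$\frac1{|m(\xi)|(1+|\xi|^2)^{1/2}}\le\frac{B^2e^{w(t)}}t\le\frac{2B^2e^{w(\Omega)-\nu/2}}\Omega,$$

and so

$$R(2\Lambda)\le4B^2\Omega^{-3/2}e^{-\nu/2}. \tag{9}$$

Apply Theorem 1 with $\mu=\max(1,\min(\nu/8,\Lambda^{s-1}))$. The first term of (5) has the required size. The second is at most $C\Omega^{-1}e^{-\nu/4}\le C/(\Omega\nu)$.

(b) The upper bound follows from (a), since $\nu\le\Omega$. By Lemma 1(b), both lower bounds will follow if we show that, for any fixed $C_1$,

$$u=K^*c,\quad\|c\|\le\frac{C_1}{\delta\Omega}\quad\Longrightarrow\quad\|u_+-f^0\|^2\ge\frac b{\Omega\nu}. \tag{10}$$

Let $0<\eta\le\frac12$, to be chosen. Put

$$k=\lceil\nu\rceil,\qquad t_1=B\Omega/\eta,\qquad \ell=k/(et_1)\le\eta.$$

Consider the slab $|x_1-\gamma(x')|\le\ell$, with $x'$ in a small fixed ball. After multiplying $f^0$ and $u$ by a constant, we may assume $|\varphi-1|\le1/20$ on the slab.

Let $u_1$ be the part of $u$ with frequencies $|\xi|\le t_1$. For each $x'$, let $P$ be the Taylor polynomial of $u_1$ in $x_1$, of degree $k-1$, at $\gamma(x')$. By the integral form of the remainder and Young's inequality, the norm of $u_1-P$ on the slab is at most

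$$\frac{\ell^k}{k!}\|\partial_1^ku_1\|\le t_1^{-k}\|\partial_1^ku_1\|.$$

Now $\|\hat u/m\|\le\|c\|$, and $\min(1,\tau^k)\le\tau^\nu$ for $\tau>0$. Thus (8) gives

$$\|u-P\|_{L^2(\rm slab)}\le2\|c\|\sup_\xi\big[(|\xi|/t_1)^\nu|m(\xi)|\big]\le2BC_1\eta^\nu\Omega^{-1/2}. \tag{11}$$

We next bound the error of $P_+$ from below. Identify a segment of the slab with $[-\ell,\ell]$, the part in $E$ being $[0,\ell]$. Put $h=b_0\ell/k^2$, where $b_0$ is a small absolute constant. If $|P-1|>1/10$ on a subset of $[0,\ell]$ of measure greater than $h$, then $\int(P_+-f^0)^2dx_1\ge h/400$.

Otherwise $|P-1|\le1/10$ on $[-h,\ell]$ outside a set of measure $2h$. We use the inequality of Remez (1936): a polynomial of degree at most $k$ that is bounded by $1$ on all but a fraction $\lambda$ of an interval is bounded on the whole interval by $T_k((1+\lambda)/(1-\lambda))$. Here $T_k$ is the Chebyshev polynomial. Since $\lambda\le2b_0/k^2$, this bound is at most $5$ for small $b_0$. Then $P\ge1/2$ on $[-h,0]$, and the integral is at least $h/4$.

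Integrating over $x'$ and using (11), we obtain

$$\|u_+-f^0\|\ge b\Big(\frac\eta{\Omega\nu}\Big)^{1/2}-C\eta^\nu\Omega^{-1/2},$$

with $b$ and $C$ independent of $\eta$. Since $\eta^\nu\le\eta\nu^{-1/2}$, a small fixed $\eta$ proves (10).

(c) For small $|y|$, condition (4a) gives $\|f^0(\cdot+y)-f^0\|^2\le C|y|$. The edge gives the lower bound $b|y|$ for $y$ along the $x_1$-axis. Let $T(t)=\int_{|\xi|>t}|\hat f^0|^2$. Averaging the upper bound over $|y|\le1/t$ gives $T(t)\le C/t$, and hence $\int_{|\xi|\le t}|\xi|^2|\hat f^0|^2\le Ct$. Parseval's identity now gives $b|y|\le C|y|^2t+4T(t)$. Taking $|y|$ to be a small multiple of $1/t$, we find

$$b/t\le T(t)\le C/t\qquad\text{for large }t. \tag{12}$$

Apply the unconstrained form of Lemma 1(c), with $u$ the part of $f^0$ in $|\xi|\le\Omega/(2B)$. We have $\|u-f^0\|^2\le C/\Omega$ and $\|u\|_{H^1}\le C\Omega^{1/2}$. By (9), the unconstrained $\Delta$ is at most $C/\Omega$. This gives the upper bound.

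It also gives $\|c\|\le C_1/(\delta\Omega)$ in both cases of Lemma 1(b). By (8), the part of the estimate $K^*c$ in $|\xi|>B\Omega/\eta$ then has norm at most $C\eta\Omega^{-1/2}$. By (12), the same part of $f^0$ has norm at least $b(\eta/\Omega)^{1/2}$. A small fixed $\eta$ gives the lower bounds. ∎

**3.3. Comparison with other estimates.** We now allow any function of the data as an estimate.

THEOREM 3. *Assume* (7). *Let $A\ge A_0(d)$, and let $\delta$ be sufficiently small.*

(a) *Let $d\ge2$. Every estimate has square error at least $b\,\Omega^{-s}$ for some indicator function in $\mathcal F_s(A)$ and some admissible datum. For $s=2$, the indicator may be taken to be that of a convex body.*

(b) *Let $d\ge1$. Every linear estimate has square error at least $b/\Omega$ for the indicator of some unit ball centered in $[-2,2]^d$ and some admissible datum.*

*Proof.* Let $M$ be an integer of order $\Omega$, with $M/\Omega$ large. We first show that if $h$ is supported in $[-3,3]^d$ and orthogonal to all polynomials of degree less than $M$, then

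$$\|Kh\|\le C\delta\,\Omega^{1/2}\|h\|, \tag{13}$$

with $C$ independent of $M/\Omega$. Put $t_1=M/(6e\sqrt d)\ge B\Omega$. Taylor's formula gives $|\hat h(\xi)|\le C\|h\|2^{-M}(|\xi|/t_1)^M$. Since $M\ge\nu$, (8) bounds $|m\hat h|$ by $C\delta\Omega^{1/2}2^{-M}\|h\|$ for $|\xi|\le t_1$. It also bounds $|m|$ by $B\delta\Omega^{1/2}$ for $|\xi|>t_1$. This proves (13).

In particular, if also $\|h\|^2\le C/M$, then $\|Kh\|\le\delta/2$ once $M/\Omega$ is large enough.

(a) On the unit sphere, write the first two coordinates as $\rho(\cos\phi,\sin\phi)$. Let $\beta$ be smooth, zero near $0$, with $\beta(1)=1$. Let $E_\pm$ be the star-shaped bodies with radial functions

$$1\pm b_0M^{-s}\beta(\rho)\cos M\phi. \tag{14}$$

The perturbation has $C^{1,s-1}$ norm $O(b_0)$, uniformly in $M$. For small $b_0$, both bodies therefore satisfy (4) with $A=A_0(d)$, and both are convex if $s=2$.

The function $h=\chi_{E_+}-\chi_{E_-}$ changes sign when $\phi$ increases by $\pi/M$. Its angular frequencies are thus odd multiples of $M$, and it is orthogonal to the polynomials of degree less than $M$. Moreover $\|h\|^2$ has exact order $M^{-s}$. So $K\chi_{E_+}$ is an admissible datum for both bodies, and any estimate is at distance at least $\|h\|/2$ from one of them.

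(b) Let $f_y$ be the indicator of the unit ball about $y\in[-2,2]^d$. Let $\Pi$ be the orthogonal projection onto the polynomials of degree less than $M$ in $L^2([-3,3]^d)$. Jackson's theorem gives $\|f_y-\Pi f_y\|^2\le C/M$, so $K\Pi f_y$ is an admissible datum for $f_y$. A linear estimate sends all these data into one space $X$ of dimension at most $M^d$.

We finish with the averaging argument of Ismagilov (1968). Restrict all functions to $[-3,3]^d$ and periodize them with period $4$; this operation is bounded in $L^2$. Let $a_k$ be the Fourier coefficients of the periodized ball. The mean over $y$ of its squared distance from the image of $X$ is

$$\sum_k|a_k|^2(1-\lambda_k),$$

where $\lambda_k\in[0,1]$ is the squared norm of the projection of the $k$th normalized exponential, and $\sum\lambda_k\le M^d$.

As in (12), $\sum_{|k|>t}|a_k|^2\ge b/t$. The transform of a ball satisfies $|a_k|^2\le C|k|^{-d-1}$. The mean is therefore at least $b/t-CM^dt^{-d-1}$. Take $t$ to be a large multiple of $M$. ∎

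Theorems 2 and 3 show that, for $d\ge2$, the estimate $f_{\rm opt}$ attains the minimax order on $\mathcal F_s(A)$ whenever $\nu\ge b\,\Omega^{s-1}$. This holds for all $s\in[1,2]$ with the Laplace kernel, and for $s\le1+\gamma$ when $m(\xi)=\exp(-|\xi|^\gamma)$. The estimate uses neither $s$ nor $A$.

## 4. Exact asymptotics for the Laplace kernel

**4.1. The edge profile.** In this section $D=(0,\infty)$, and $K$ is the Laplace transform into $L^2(0,\infty)$, in the original variables. We take $f^0=\varphi\chi_E$, where $E\subset(0,\infty)$ is a finite union of disjoint compact intervals of positive length, and $\varphi\in H^1$ is strictly positive on $E$.

By the Paley–Wiener theorem, the functions $u=K^*c$ are the members of the Hardy space $H^2$ of the half-plane $\operatorname{Re}z>0$ that are real on the real axis. Their Hardy norm is $\|c\|$, and

$$|u(z)|\le\|c\|(2\operatorname{Re}z)^{-1/2}. \tag{15}$$

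Let $\omega$ be the bounded harmonic function on the half-plane less $E$ that equals $0$ on $E$ and $1$ on the imaginary axis. At an endpoint $e$ of $E$, choose the sign so that $e\pm z\in E$ for small $z>0$. Then $\omega(e\pm\zeta^2)$ is positive and harmonic on a half-disc, and vanishes on its diameter. Reflection and Hopf's lemma give a number $\kappa_e>0$ with

$$\omega(e\pm z)=\kappa_e|\operatorname{Im}\sqrt z|+o(|z|^{1/2})\qquad(z\to0). \tag{16}$$

They also give $\omega(z)\le C\operatorname{dist}(z,E)^{1/2}$. We use the local coordinate

$$x_e(t)=e\pm t/(\kappa_eL)^2.$$

Let $j=2.4048\ldots$ be the first zero of the Bessel function $J_0$, and define

$$U_*(t)=1-j\int_0^1J_1(jk)\,J_0\big(k\sqrt{t+j^2}\big)\,dk. \tag{17}$$

We have $U_*(-j^2)=J_0(j)=0$. Moreover $J_1>0$ on $(0,j]$, while $J_0<1$ at nonzero real points and $J_0>1$ at nonzero imaginary points. Hence $U_*(t)$ has the sign of $t+j^2$.

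LEMMA 3. *Let $U$ be entire and real on the real axis, with $|U(t)|\le C\exp|\operatorname{Im}\sqrt t|$. Let $\chi$ be the indicator of $t>0$. Then*

$$I(U)=\int_{-\infty}^\infty(U_+-\chi)^2dt\ \ge\ j^2J_1(j)^2=1.558\ldots,$$

*with equality exactly when $U=U_*$.*

*Proof.* Regard a function of $t\ge t_0$ as a radial function of $x\in R^2$ through $t=t_0+|x|^2$, so that $dt$ corresponds to $dx/\pi$. For $t_0=-j^2$, formula (17) says that $V_*=1-U_*$ is the orthogonal projection of the indicator of the disc $|x|<j$ onto the functions of bandwidth $1$.

Put $F=(U_*)_+$. Then $F-\chi$ vanishes for $t<-j^2$. For $t>-j^2$ it is the indicator of the disc minus $V_*$, so it is orthogonal to every function in $L^2(R^2)$ of bandwidth $1$. Parseval's identity and $(J_0^2+J_1^2)'=-2J_1^2/x$ give

$$I(U_*)=2j^2\int_j^\infty J_1(x)^2\frac{dx}x=j^2J_1(j)^2.$$

Now suppose $I(U)<\infty$. By Cauchy's estimate $U'$ is bounded on $[0,\infty)$. Therefore $U(t)\to1$ as $t\to\infty$, and $1-U\in L^2(0,\infty)$. By inequality (A1) of Appendix A and the Paley–Wiener theorem, $V(x)=1-U(t_0+|x|^2)$ has bandwidth $1$ for every real $t_0$.

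If $U$ has a zero in $[0,\infty)$, let $t_0$ be the last one. The Cauchy–Schwarz inequality gives $1=V(0)^2\le\|V\|^2/(4\pi)$. Thus $I(U)\ge\|V\|^2/\pi\ge4$.

Otherwise $U_+=U$ on $[0,\infty)$. Since $F-\chi\ge0$ on $(-j^2,0)$,

$$I(U)-I(U_*)-\|U_+-F\|^2=2\int_{-j^2}^\infty(F-\chi)(U_+-U_*)\ge2\int_{-j^2}^\infty(F-\chi)(U-U_*)=0.$$

Equality in the lemma forces $U_+=F$, and then $U=U_*$ by analyticity. ∎

**4.2. Domain containment and optimal smoothing.** Put

$$\Gamma=j^2J_1(j)^2\sum_e\frac{\varphi(e)^2}{\kappa_e^2},$$

the sum being over the endpoints of $E$. The next lemma is proved in Appendix B.

LEMMA 4. $\limsup_{\delta\to0}L^2\Delta\le\Gamma$.

THEOREM 4. *Let $K$ and $f^0$ be as in § 4.1, and let $\delta\to0$. Statements* (a)–(c) *hold uniformly over the admissible data.*

(a) $L^2\,\mathrm{SE}(\alpha_{\rm opt})\to\Gamma$.

(b) *At each endpoint, $f_{\rm opt}(x_e(t))\to\varphi(e)\max(0,U_*(t))$, locally uniformly in $t$.*

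(c) *For small $\delta$, $f_{\rm opt}>0$ on all of $E$. The intervals of positivity that meet $E$ extend past each endpoint $e$ by $(1+o(1))\,j^2/(\kappa_eL)^2$.*

(d) *Choosing $\alpha$ with knowledge of $f^0$ does not improve the worst case:*

$$L^2\sup_{g\ \rm admissible}\ \inf_{\alpha>0}\ \mathrm{SE}(\alpha)\to\Gamma.$$

*Proof.* We pass to entire limits by normal families, in the manner of Lubinsky (2008). Let $\delta\to0$ along a sequence. Let $u=K^*c$ be any functions such that $\|c\|\le1/\delta$ and $L^2\|u_+-f^0\|^2$ is bounded. Put $M=\max(1,\max_E|u|)$.

By (15), $\log|u|\le L+\log L$ for $\operatorname{Re}z\ge1/L$. On the line $\operatorname{Re}z=1/L$, the function $\omega$ tends uniformly to $1$. The maximum principle therefore gives

$$|u(z)|\le M\exp\big((1+o(1))L\,\omega(z)\big)\qquad(\operatorname{Re}z\ge1/L). \tag{18}$$

We claim that $M$ is bounded. Suppose that $M\to\infty$ along a subsequence, and let $|u(x_0)|=M$ with $x_0\in E$. By (18), a further subsequence of the functions $u(x_0+t/L^2)/M$ converges to an entire function of modulus $1$ at the origin.

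This limit is nonzero almost everywhere on the real line. On one side of $x_0$, the set $E$ contains an interval of fixed length. Hence $L^2$ times the measure of $\{x\in E:|u|>1+\max_E\varphi\}$ tends to infinity. On that set $|u_+-\varphi|\ge\min(1,\min_E\varphi)$, which contradicts the bound on the error. This proves the claim.

By (18) and Cauchy's estimate, we now have

$$|u'|\le CL^2\quad\text{on }E. \tag{19}$$

By (16) and (18), along a subsequence each $u(x_e(t))/\varphi(e)$ converges locally uniformly to a function $U_e$ that satisfies the hypotheses of Lemma 3. The error on the windows $|t|\le t_0$, multiplied by $L^2$, tends to

$$\sum_e\frac{\varphi(e)^2}{\kappa_e^2}\int_{-t_0}^{t_0}\big((U_e)_+-\chi\big)^2dt.$$

Letting $t_0\to\infty$, we obtain

$$\liminf L^2\|u_+-f^0\|^2\ge\sum_e\frac{\varphi(e)^2}{\kappa_e^2}I(U_e)\ge\Gamma. \tag{20}$$

By Lemmas 1 and 4, this argument applies to $u=K^*c_{\alpha_{\rm opt}}$ for any sequence of admissible data, and $\limsup L^2\,\mathrm{SE}(\alpha_{\rm opt})\le\Gamma$. This proves (a). Equality in (20) forces every subsequential limit $U_e$ to be $U_*$, which proves (b).

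For (c), suppose $u(x)\le0$ at points $x\in E$ along a sequence. Since $U_*>0$ on $[0,\infty)$, we must have $L^2\operatorname{dist}(x,\partial E)\to\infty$. By (19), $u\le\frac12\min_E\varphi$ on an interval of length $b/L^2$ about $x$. This interval eventually lies in $E$ and outside every fixed window. It therefore adds a positive constant to the right side of (20), contradicting (a). The second statement in (c) holds because $U_*$ has the sign of $t+j^2$.

The upper bound in (d) follows from (a). For the lower bound, take the special datum of Lemma 1(b). For small $\delta$ it gives $\|c_\alpha\|\le1/\delta$ for every $\alpha$. Hence (20) applies to any choice of $\alpha$ for which $L^2\,\mathrm{SE}(\alpha)$ stays bounded. ∎

## 5. Discussion and examples

**5.1. Discrete data and Gaussian blur.** Theorem 1 does not require (7). Let $D$ be a compact box, and consider three kinds of data:

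1. the moments $\int x^if\,dx$, $0\le i_1,\ldots,i_d<N$, with $D=[0,1]^d$;
2. the Laplace samples $\int e^{-\tau i\cdot x}f\,dx$, $1\le i_1,\ldots,i_d\le N$, with $\tau>0$ fixed and $D\subset(0,\infty)^d$;
3. the convolution of $f$ with a fixed Gaussian, observed in $L^2(R^d)$.

The first two carry the Euclidean norm. Put $n=\min(N,L)$ in cases 1 and 2, and $n=L/\log L$ in case 3.

THEOREM 5. *In each case, for large $n$, $\mathrm{SE}(\alpha_{\rm opt})\le Cn^{-s}$ for all $f^0\in\mathcal F_s(A)$ and all admissible data. If $d\ge2$ and $A$ is large enough, every estimate has worst-case square error at least $bn^{-s}$, even on the indicator functions in this class. The constants do not depend on $N$ or $\delta$.*

*Proof.* Use Theorem 1 with $\mu=\Lambda^{s-1}$. It suffices to find $\Lambda\ge bn$ such that

$$|\hat h(\xi)|\le Ce^{-3\Lambda}\qquad(|\xi|\le2\Lambda) \tag{21}$$

whenever $\|h\|\le2A$ and $\|Kh\|\le2\delta$.

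In cases 1 and 2, put $t_l=x_l$ or $t_l=e^{-\tau x_l}$, respectively. Up to a constant factor, the entries of $Kh$ are the moments $\int t^ih\,dt$, $0\le i_l<N$. The number $\hat h(\xi)$ is the integral of $h$ against a function of $t$ that is analytic, and bounded by $Ce^{C\Lambda}$, on a fixed complex neighborhood of the box.

Truncate the Chebyshev expansion of that function below degree $k\le N$ in each variable. The error is at most $Ce^{C\Lambda-bk}$. The monomial coefficients have absolute sum at most $Ce^{C\Lambda+Ck}$. Thus

$$|\hat h(\xi)|\le Ce^{C\Lambda}(e^{-bk}+\delta e^{Ck}).$$

Taking $k$ a small multiple of $n$, and $\Lambda$ a small multiple of $k$, gives (21).

In case 3, put $k=\lfloor n\rfloor$, so that $\delta\le k^{-k}$. Let $P$ be the Taylor polynomial of $\hat h$ at $0$ of degree $k-1$. Then $|\hat h-P|\le C(C|\xi|/k)^k$. The norm of $\hat h$ in $L^2([-1,1]^d)$ is at most $C\delta$, so that of $P$ is at most $(C/k)^k$. Chebyshev's bound on the growth of polynomials gives $|P|\le(C\Lambda/k)^k$ for $|\xi|\le2\Lambda$. A bound of the same form holds for $\hat h$, and (21) follows with $\Lambda=bk$.

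For the lower bounds, use small copies of the bodies (14), and let $h$ be the difference of their indicators. In cases 1 and 2, place the copies, in the variables $t$, inside a ball of radius $\rho$. Choose it so that the concentric polydisc of radius $2\rho$ lies in $\{|t_l|\le q\}$ for some $q<1$.

On this ball, $t^i$ is within $2^{1-M}q^{|i|}$ of a polynomial of degree less than $M$, by Cauchy's estimate. Hence $\|Kh\|\le C2^{-M}$. Also $Kh=0$ if $M\ge dN$. In case 3, the bound $|\hat h(\xi)|\le C(C|\xi|/M)^M$ gives $\|Kh\|^2\le(C/M)^M$.

In every case some $M\le Cn$ makes $\|Kh\|\le\delta/2$, while $\|h\|^2\ge bM^{-s}$. ∎

Take $\delta=e^{-N}$ in case 1. Two convex bodies in the unit cube with the same moments of order less than $N$ in each variable are then close to the same estimate. Their symmetric difference therefore has measure at most $C/N^2$, and for $d\ge2$ this order is sharp. Kousholt and Schulte (2021) obtained a bound of order $1/N$ in the plane.

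In case 3, the minimax order for convex bodies with $d\ge2$ is $(\log L/L)^2$. Brunel et al. (2021) studied the related problem of sampling with Gaussian errors, in Hausdorff distance, where their upper and lower bounds do not match. Their lower bound, like (14), uses an oscillating boundary.

**5.2. An example.** For a single interval $E=[e_1,e_2]$, the function $\omega$ is the real part of

$$\frac{e_2}{\mathsf K}\int_z^{e_1}\frac{d\zeta}{\sqrt{(e_1^2-\zeta^2)(e_2^2-\zeta^2)}},$$

where $\mathsf K$ is the complete elliptic integral of the first kind with modulus $e_1/e_2$. At either endpoint $e$, it follows that

$$\kappa_e^{-2}=\tfrac12\,e\,\mathsf K^2(1-e_1^2/e_2^2).$$

For $\chi_{(.5,5)}$, the first test function of Butler, Reeds and Dawson, Theorem 4 gives $\mathrm{SE}(\alpha_{\rm opt})\sim\Gamma/L^2$ with $\Gamma\approx10.52$. The estimate extends past each endpoint $e$ by about $7.10\,e/L^2$. These are limits for data on the whole half-line; we make no claim about their accuracy at moderate noise.

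Formula (17) also gives $U_*(0)=1-\frac12(1-J_0(j)^2)=\frac12$ and $U_*'(0)>0$. The point where the rising flank of the estimate reaches $\varphi(e)/2$ therefore locates the edge to within $o(L^{-2})$.

**5.3. Scope of the results.** The gain proved here occurs where $f^0$ drops to zero. We have not treated jumps between two positive levels, or domain containment for solutions that vanish continuously. The optimality in Theorem 4(d) refers to the worst admissible noise, not to each noise vector separately. The upper bounds on the square error need only $\|\varepsilon\|\le\delta$; the margin in (3) serves to control $\|c_{\alpha_{\rm opt}}\|$.

## Appendix A. Proof of Lemma 2

We need two elementary facts. First, $|\operatorname{Im}\sqrt\zeta|^2=(|\zeta|-\operatorname{Re}\zeta)/2$ is subadditive in $\zeta$. Hence

$$|\operatorname{Im}\sqrt{z\cdot z+t_0}|\le|\operatorname{Im}z|+|t_0|^{1/2}\qquad(z\in\mathbb C^d,\ t_0\in R). \tag{A1}$$

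Second, for a nonempty closed set $Z$ and $0<\beta<1$,

$$|\{0<\operatorname{dist}(\cdot,Z)<\beta\rho\}|\ge\beta^d\,|\{0<\operatorname{dist}(\cdot,Z)\le\rho\}|. \tag{A2}$$

This goes back to Kneser (1951). To see it, let $\pi(x)$ be a nearest point of $Z$. Then $(\pi(x)-\pi(y))\cdot(x-y)\ge0$. The map $x\mapsto\beta'x+(1-\beta')\pi(x)$ therefore multiplies mutual distances by at least $\beta'$, and it multiplies the distance to $Z$ by exactly $\beta'$. Now let $\beta'$ increase to $\beta$.

*The construction.* By scaling we may take $\Lambda=1$ and $r\ge1$. Put $k=2d+1$, $S(\zeta)=\sin\sqrt\zeta/\sqrt\zeta$, and

$$\sigma(x)=|x|^2-\frac{r^2}4,\qquad F(x)=S\Big(\frac{\sigma(x)-1}{4k^2}\Big)^{2k}.$$

This is a radial power of the transform of the Kaiser–Bessel window used in signal processing. We have $F\ge0$ everywhere, $F\ge1$ where $\sigma\le1$, and $F\le C(1+\sigma)^{-k}$ where $\sigma\ge0$.

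Since $|S(\zeta)|\le\exp|\operatorname{Im}\sqrt\zeta|$, (A1) gives $|F(z)|\le\exp(r/2+1+|\operatorname{Im}z|)$. Thus $F$ has bandwidth $1$, and $\|F\|_1\le Cr^de^{r/2}$. Define

$$Z=\{z:\operatorname{dist}(z,E)\ge r\},\qquad Y=\{y:\operatorname{dist}(y,Z)\le r/2\},\qquad Q=C_0\,r\,F*\chi_Y.$$

Then $Q\ge0$, $Q$ has bandwidth $1$, and $\|Q\|_\infty\le Ce^r$.

*The lower bound.* If $x\notin[E]_r$, then $|x-z|<r$ for some $z\in Z$. So $Q(x)$ is at least $C_0r$ times the volume common to the balls $B(z,r/2)$ and $B(x,(r^2/4+1)^{1/2})$.

This volume is least when the centers are a distance $r$ apart. With the origin at their midpoint, the balls are $|y|^2\le ry_1$ and $|y|^2+ry_1\le1$. Both contain the set

$$\frac1{4r}\le y_1\le\frac1{2r},\qquad |y'|^2\le\frac18.$$

The volume is therefore at least $b/r$, and a suitable $C_0$ gives $Q(x)\ge1$.

*The integral over $E$.* We claim that for $y\in Y$ and $t\ge1$,

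$$|\{x\in E:\sigma(x-y)\le t\}|\le Ct^{(d+1)/2}/r. \tag{A3}$$

If $t\ge r^2/4$, the set lies in a ball of radius $\sqrt{2t}$, which suffices. Otherwise write $y=z+\beta v$ with $z\in Z$, $|v|=1$ and $0\le\beta\le r/2$. For $x$ in the set, put $a=x-y$. Then

$$r^2\le|a+\beta v|^2\le r^2/2+t+2\beta\,a\cdot v,$$

so $a\cdot v\ge r/2-t/r$. Since $|a|^2\le r^2/4+t$, we also have $a\cdot v\le r/2+t/r$, and the component of $a$ orthogonal to $v$ has square at most $2t$. This proves (A3).

For $y\in Y$, put $\tau(y)=\operatorname{dist}(y,E)^2-r^2/4\ge0$. On $E$ we have $\sigma(x-y)\ge\tau(y)$. Summing (A3) over dyadic values of $t$ gives

$$\int_EF(x-y)\,dx\le\frac Cr(1+\tau(y))^{(d+1)/2-k}\le\frac Cr(1+\tau(y))^{-d-1}. \tag{A4}$$

Next we claim that for $t\ge1$,

$$|\{y\in Y:\tau(y)\le t\}|\le Ct^dr^{-2}|E_r\setminus E|. \tag{A5}$$

Suppose $t\le r^2/4$. A point of the set has $\operatorname{dist}(y,E)\le r/2+t/r$, and hence $r/2-t/r\le\operatorname{dist}(y,Z)\le r/2$. By (A2), this shell occupies at most the fraction $2dt/r^2$ of $\{0<\operatorname{dist}(\cdot,Z)\le r/2\}$. The latter set is contained in $E_r\setminus E$.

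Suppose instead $t>r^2/4$. The set then lies in $\{0<\operatorname{dist}(\cdot,E)\le2\sqrt t\}$. By (A2), its measure is at most $(4t/r^2)^{d/2}|E_r\setminus E|$, and $(4t/r^2)^{d/2}\le(4t)^dr^{-2}$. This proves (A5).

Fubini's theorem, (A4), (A5) and one more dyadic sum give $\int_EQ\le Cr^{-2}|E_r\setminus E|$.

*The gradient.* Let $G=1-\chi_Y$, which is in $L^2$. Suppose $|a|\le r/4$ and $G(y+a)\ne G(y)$. The segment from $y$ to $y+a$ then contains a point at distance $r/2$ from $Z$, so $y\in E_{2r}\setminus E$. By (A2),

$$\|G(\cdot+a)-G\|^2\le2^d|E_r\setminus E|.$$

Averaging over $a$ gives $\int\min(1,r^2|\xi|^2)|\hat G|^2\le C|E_r\setminus E|$. Since $F$ has bandwidth $1$ and $r\ge1$,

$$\|\nabla Q\|\le Cr\|F\|_1|E_r\setminus E|^{1/2}\le Ce^r|E_r\setminus E|^{1/2}.$$

This completes the proof. ∎

## Appendix B. Proof of Lemma 4

Fix $0<\eta<1/3$; the constants below may depend on $\eta$. We construct $u=K^*c$ with $\|c\|\le Ce^{(1-\eta)L}$ and with nearly the profile $U_*$ at each endpoint.

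*A rapidly decreasing profile.* In the notation of Lemma 3,

$$V_*(x)=\int_{|k|<1}A_*(k)e^{ik\cdot x}dk,\qquad A_*(k)=\frac{jJ_1(j|k|)}{2\pi|k|}.$$

The function $A_*$ is smooth, positive and radially decreasing on the unit disc, because $(J_1(x)/x)'=-J_2(x)/x$. Multiply it by a smooth, radially nonincreasing cutoff supported in the open disc. Call the product $A_1$, and let $V$ be the corresponding integral. Put

$$v(\rho)=V(\rho,j)=\int a(k_1)e^{ik_1\rho}dk_1,\qquad a(k_1)=\int A_1(k_1,k_2)\cos(jk_2)\,dk_2.$$

The function $a$ is smooth, even and supported in $(-1,1)$. Integration by parts in $k_2$ shows that $a\ge0$, since $j<\pi$.

Let $U(t)=1-v(\sqrt t)$. Because $a\ge0$, $U$ is increasing for $t\le0$ and tends to $-\infty$ as $t\to-\infty$. As the cutoff increases to $1$, $U-U_*\to0$ locally uniformly and in $L^2(0,\infty)$. We can therefore fix the cutoff so that

$$\int_0^\infty(1-U)^2dt+\int_{-\infty}^0U_+^2\,dt\le j^2J_1(j)^2+\eta. \tag{B1}$$

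*An angle variable on $E$.* We adjust $\omega$ to have commensurable periods, a device related to the polynomial inverse images of Totik (2001). Let $\mathcal H$ be the space of bounded harmonic functions on the half-plane less $E$ that vanish on $E$ and are symmetric about the real axis.

The fluxes of $h\in\mathcal H$ around the intervals of $E$ can be prescribed arbitrarily. If not, some nonzero vector $(\lambda_i)$ annihilates all flux vectors. Let $\psi$ be the bounded harmonic function equal to $\lambda_i$ on the $i$th interval and to $0$ on the imaginary axis. Green's formula gives $\int h\,\partial_n\psi=0$ along that axis, for every $h\in\mathcal H$ with smooth, even, compactly supported boundary values. Since $\partial_n\psi$ is even, it vanishes. Then $\psi\equiv0$, a contradiction.

So there is $h\in\mathcal H$ with $|h|\le\eta$ such that $\tilde\omega=\omega+h$ has rational fluxes. The maximum principle gives $|\tilde\omega-\omega|\le\eta\omega$. For a suitable $\lambda>0$ there is then a single-valued analytic function $W$ on the half-plane less $E$ with $|W|=e^{\lambda\tilde\omega}$. By symmetry we can take $W$ real on $(0,\infty)\setminus E$. After doubling $\lambda$, it is positive there.

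On the two sides of $E$, the boundary values of $W$ are conjugate and of modulus $1$. Hence $T=(W+W^{-1})/2$ extends to a bounded analytic function on the half-plane. On $(0,\infty)\setminus E$ we have $T=\cosh\lambda\tilde\omega$. On $E$ we write $T=\cos\vartheta$, with $0\le\vartheta\le\pi$.

By (16) and the analyticity of $T$, each endpoint $e$ has a number $\tilde\kappa_e\ge(1-\eta)\kappa_e$ with the following property: as $x\to e$, both $\vartheta$ inside $E$ and $\lambda\tilde\omega$ outside $E$ are asymptotic to $\lambda\tilde\kappa_e|x-e|^{1/2}$.

Put $n=(1-3\eta)L/\lambda$ and

$$q=\frac1n\sum_{l\in\mathbb Z}a(l/n)W^l.$$

Since $a$ is even, $q$ is a real polynomial in $T$. It has the following properties.

1. On the half-plane, $|q|\le Ce^{\lambda(1+\eta)n}\le Ce^{(1-2\eta)L}$.
2. On $E$, Poisson summation gives $q=\sum_lv(n(\vartheta+2\pi l))$. Hence $|q|\le C(1+n\vartheta)^{-3}$.
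3. At $x=e\pm t/(n\lambda\tilde\kappa_e)^2$, the Riemann sums defining $q$ converge to $v(\sqrt t)=1-U(t)$, locally uniformly in $t$.
4. On $(0,\infty)\setminus E$, $q=n^{-1}\sum a(l/n)\cosh(l\lambda\tilde\omega)$ is an increasing function of $\tilde\omega$. There we also have $\tilde\omega\ge b\min(1,\operatorname{dist}(x,E)^{1/2})$.

The angle $\vartheta$ may also vanish on a finite set $X$ of interior points of $E$, where $q$ has unwanted peaks. To remove them, put $\zeta(z)=1/(1+z)$ and

$$G=e^{P(\zeta)}\prod_{x\in X}(\zeta-\zeta(x))^{2k}.$$

Take $k$ so large that $G\le C\vartheta^2$ near $X$, and take the real polynomial $P$ so that $G=1$ at every endpoint. Then $G$ is bounded and analytic on the half-plane, and $G\ge b>0$ on $(0,\infty)\setminus E$.

*The test function.* Extend $\varphi$ from $E$ to a nonnegative $H^1$ function of compact support in $(0,\infty)$. In the logarithmic variable of § 3.1, smooth it as in the proof of Theorem 1, with $\Lambda=\eta L/2$. Call the result $p$.

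Then $p\ge0$, and $p\to\varphi$ locally uniformly. Dominated convergence for the Fourier transforms gives $\|p-\varphi\|=o(1/L)$. Since $|m(\xi)|^{-1}\le e^{\pi|\xi|/2}$, the Hardy norm of $p$ is at most $Ce^{\eta L}$. By property 1,

$$u=p(1-Gq)$$

has the form $K^*c$ with $\|c\|\le Ce^{(1-\eta)L}$. Lemma 1(c) now gives

$$\Delta\le\Psi(u)+4\delta\|c\|\le\int_E(p-\varphi-pGq)^2+\int_{D\setminus E}u_+^2+Ce^{-\eta L}.$$

On $E$, outside fixed neighborhoods of the endpoints, property 2 gives $|Gq|\le Cn^{-2}$. This part contributes $o(L^{-2})$. Near the endpoints, properties 2 and 3 permit dominated convergence in the variable $t$.

Outside $E$, properties 3 and 4 show that $Gq\ge1$ wherever $\operatorname{dist}(x,E)\ge C/L^2$, for a large fixed $C$. There $u\le0$, and on the remaining windows the convergence in property 3 is uniform. Using (B1), we conclude that

$$\limsup_{\delta\to0}L^2\Delta\le\frac{j^2J_1(j)^2+\eta}{(1-3\eta)^2(1-\eta)^2}\sum_e\frac{\varphi(e)^2}{\kappa_e^2}.$$

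Letting $\eta\to0$ proves the lemma. ∎

## REFERENCES

M. Bertero, P. Boccacci and E. R. Pike (1982), *On the recovery and resolution of exponential relaxation rates from experimental data: a singular-value analysis of the Laplace transform inversion in the presence of noise*, Proc. Roy. Soc. London Ser. A, 383, pp. 15–29.

V.-E. Brunel, J. M. Klusowski and D. Yang (2021), *Estimation of convex supports from noisy measurements*, Bernoulli, 27, pp. 772–793.

J. P. Butler, J. A. Reeds and S. V. Dawson (1981), *Estimating solutions of first kind integral equations with nonnegative constraints and optimal smoothing*, SIAM J. Numer. Anal., 18, pp. 381–397.

E. J. Candès and D. L. Donoho (2002), *Recovering edges in ill-posed inverse problems: optimality of curvelet frames*, Ann. Statist., 30, pp. 784–842.

Q. Denoyelle, V. Duval and G. Peyré (2017), *Support recovery for sparse super-resolution of positive measures*, J. Fourier Anal. Appl., 23, pp. 1153–1194.

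D. L. Donoho, I. M. Johnstone, J. C. Hoch and A. S. Stern (1992), *Maximum entropy and the nearly black object*, J. Roy. Statist. Soc. Ser. B, 54, pp. 41–81.

J. Flemming and B. Hofmann (2011), *Convergence rates in constrained Tikhonov regularization: equivalence of projected source conditions and variational inequalities*, Inverse Problems, 27, 085001.

A. Goldenshluger and A. Zeevi (2006), *Recovering convex boundaries from blurred and noisy observations*, Ann. Statist., 34, pp. 1375–1394.

R. S. Ismagilov (1968), *On $n$-dimensional diameters of compacts in a Hilbert space*, Funct. Anal. Appl., 2, pp. 125–132.

M. Kneser (1951), *Über den Rand von Parallelkörpern*, Math. Nachr., 5, pp. 241–251.

A. Kousholt and J. Schulte (2021), *Reconstruction of convex bodies from moments*, Discrete Comput. Geom., 65, pp. 1–42.

D. S. Lubinsky (2008), *Universality limits in the bulk for arbitrary measures on compact sets*, J. Anal. Math., 106, pp. 373–394.

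V. I. Morgenshtern and E. J. Candès (2016), *Super-resolution of positive sources: the discrete setup*, SIAM J. Imaging Sci., 9, pp. 412–444.

V. A. Morozov (1966), *On the solution of functional equations by the method of regularization*, Soviet Math. Dokl., 7, pp. 414–417.

A. Neubauer (1988), *Tikhonov-regularization of ill-posed linear operator equations on closed convex sets*, J. Approx. Theory, 53, pp. 304–320.

E. J. Remez (1936), *Sur une propriété des polynômes de Tchebycheff*, Comm. Inst. Sci. Kharkow, 13, pp. 93–95.

V. Totik (2001), *Polynomial inverse images and polynomial inequalities*, Acta Math., 187, pp. 139–160.

L. Venkataramanan, Y.-Q. Song and M. D. Hürlimann (2002), *Solving Fredholm integrals of the first kind with tensor product structure in 2 and 2.5 dimensions*, IEEE Trans. Signal Process., 50, pp. 1017–1026.
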